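\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\renewcommand{\cite}{\citet}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1} }
\newcommand{\eop}{$\blacksquare$\medskip}

\begin{document}

\title[Growth of divergence projections]{Growth of divergence projections under trigonometric constraints, for probability measures and for signed measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We project the uniform law on the circle, in $\phi$-divergence, on the measures that share their first $n$ Fourier coefficients with a density taking values in a fixed interval $[a,b]$ interior to $\dom\varphi$. The function $\varphi$ is differentiable and strictly convex, with a mild lower bound on $\varphi''$ at infinity. We construct densities for which the dual optimal solution has size at least $n^{\beta-o(1)}$. The exponent $\beta$ is explicit, depends on $\varphi$ only through its domain, and is positive unless this domain is $\mathbb R$. It is sharp when the domain is unbounded or has the same midpoint as $[a,b]$. In particular, the smallest possible value of the density of the Kullback-Leibler projection is $\exp(-n^{\beta+o(1)})$. For a power divergence of index $\gamma>1$ and $a>0$, the largest possible supremum norm of the projected density is $n^{\beta/(\gamma+1)+o(1)}$ among probability measures. Among signed measures it is asymptotic to an explicit multiple of $\log n$.
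\vspace{2mm}\\ Key words: Minimum divergences; Maximum entropy; Trigonometric moment problem; Signed measures; Lagrange multipliers; Lebesgue constants.
\end{abstract}
\subjclass[2020]{42A70; 49N15; 62B10; 94A17}
\maketitle
\tableofcontents

\section{Introduction and notation}

Let $P$ be the uniform probability measure on $\mathbb R/2\pi\mathbb Z$, and identify $\theta$ with $z=e^{i\theta}$. Write $\mathcal T_n$ for the real trigonometric polynomials of degree at most $n$, and $\mathbb D$ for the open unit disc. As in \cite{BK}, $\varphi:\mathbb R\to[0,+\infty]$ is closed and convex, $\varphi(1)=0$, and $\dom\varphi$ has endpoints $a_\varphi<1<b_\varphi$. A signed finite measure $Q\ll P$ has divergence
\[
\phi(Q,P):=\int\varphi\left(\frac{dQ}{dP}\right)dP .
\]
Two assumptions are in force throughout:
\begin{align}
&\varphi\text{ is differentiable and strictly convex on }]a_\varphi,b_\varphi[;\label{A1}\\
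&\text{for some }c>0,\ \gamma_0>-1,\ \varphi\text{ is }C^2\text{ and }\varphi''(x)\ge c|x|^{\gamma_0-2}\label{A2}\\
&\qquad\text{at all }x\in\dom\varphi\text{ with }|x|\text{ large enough}.\nonumber
\end{align}
The second is void for a bounded domain. The conjugate $\varphi^*$ is differentiable on the interior $]a_{\varphi^*},b_{\varphi^*}[$ of its domain. Its derivative $\psi$ is continuous and nondecreasing, has limits $a_\varphi$ and $b_\varphi$, and inverts $\varphi'$. In particular $\psi(0)=1$.

The main examples come from
\[
\varphi_\gamma(x):=\frac{|x|^\gamma-\gamma x+\gamma-1}{\gamma(\gamma-1)},
\]
with the usual limits at $\gamma=0,1$ for $x>0$. For $\gamma>1$ this function is convex on $\mathbb R$ and defines a power divergence on signed measures. We write $\varphi^+_\gamma$ for the closed function equal to $\varphi_\gamma$ on $]0,+\infty[$ and to $+\infty$ on $]-\infty,0[$. It satisfies our assumptions for $\gamma>-1$. The indices $1,0,1/2,2$ give the Kullback-Leibler ($KL$), modified Kullback-Leibler ($KL_m$), Hellinger and $\chi^2_+$ divergences.

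Fix $a_\varphi<a<1<b<b_\varphi$ and put
\[
\mathcal W:=\Big\{w\in L_\infty(P):\ a\le w\le b,\ \int w\,dP=1\Big\},
\]
\[
M_n(w):=\Big\{Q\ll P:\ \int f\,dQ=\int fw\,dP\text{ for all }f\in\mathcal T_n\Big\}.
\]
The dual of the problem $\inf_{Q\in M_n(w)}\phi(Q,P)$ is
\begin{equation}\label{dual}
\sup_{p\in\mathcal T_n}\Big\{\int pw\,dP-\int\varphi^*(p)\,dP\Big\}.
\end{equation}
The following statement goes back to \cite{BL1}. It is the special case that we need of Theorem 1.1 and Remark 1.1 in \cite{BK}.

\begin{theorem}\label{BL}
For $w\in\mathcal W$, the supremum (\ref{dual}) is attained. If a maximizer $p$ takes all its values in $]a_{\varphi^*},b_{\varphi^*}[$, then $\psi(p)$ is the density of the unique $\phi$-projection of $P$ on $M_n(w)$.
\end{theorem}

We check in section 2 that the maximizer is unique and has this property. Denote it by $p_n(w)$, and set
\[
q_n(w):=\psi(p_n(w)),\qquad \Lambda_n:=\sup_{w\in\mathcal W}\|p_n(w)\|_\infty .
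\]

\cite{BK} show that, for divergences such as $KL$, $KL_m$ and Hellinger, a positive feasible density of finite divergence forces the projection to have the support of $P$ (Lemma 3.7). They deduce dual attainment from this property (Theorem 5.1). They also advocate signed measures as a way of keeping the projection off the boundary (Example 3.1). These statements are qualitative. On $\mathcal W$ the constraint qualification holds with a margin independent of $n$, and the constraint functions are uniformly bounded. One may therefore ask whether the conclusions hold uniformly in $n$, and if not, how fast they deteriorate.

Earlier work on a growing number of moments mostly gives convergence. See \cite{TV} for $L_1$ convergence, and \cite{BL2}, \cite{BS} and \cite{BH} for uniform convergence or rates under smoothness conditions. The size of $\Lambda_n$ has been studied in two cases with a linear structure. For $\varphi_2$, $q_n(w)$ is a Fourier partial sum, and Lebesgue constants give the order $\log n$. For $KL_m$, $1-p_n(w)$ is the squared modulus of the $n$th orthonormal polynomial of $w$ (see \cite{La}), and one meets Steklov's problem. For weights bounded below, \cite{Ra} showed that these polynomials can be unbounded, and \cite{ADT} found their maximal growth. For weights bounded on both sides, \cite{De} gives power bounds from below and from above, with exponents that do not match. See also \cite{DR} and \cite{AAD}. Those methods use orthogonality and the Szeg\H o recursion, which have no counterpart for $KL$ or for a general $\varphi$. This nonlinear case is our subject.

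For $x<\mu<y$ put
\[
\rho_{x,y}(\mu):=\frac{y-x}{\pi}\sin\frac{\pi(\mu-x)}{y-x}.
\]
This is read as $\mu-x$ if only $y$ is infinite, as $y-\mu$ if only $x$ is infinite, and as $+\infty$ if both are. Define $\beta\in[0,1[$ by
\begin{equation}\label{beta}
\sin\frac{\pi\beta}{2}=\max_{a<\mu<b}\frac{\rho_{a,b}(\mu)}{\rho_{a_\varphi,b_\varphi}(\mu)} .
\end{equation}
If $a_\varphi$ is finite and $b_\varphi=+\infty$, differentiation gives
\begin{equation}\label{s}
\beta=1-\frac{2s}{\pi},\qquad\text{where }\ \tan s-s=\pi\,\frac{a-a_\varphi}{b-a},\quad 0<s<\frac\pi2 .
\end{equation}

We prove that $\Lambda_n\ge n^{\beta-o(1)}$ for every $\varphi$ satisfying (\ref{A1}) and (\ref{A2}). If moreover $\dom\varphi$ is unbounded, or has the same midpoint as $[a,b]$, then
\begin{equation}\label{main}
\Lambda_n=n^{\beta+o(1)} .
\end{equation}
So all these divergences with $a_\varphi=0$ and $b_\varphi=+\infty$ have the same exponent. For instance, when $1/2\le w\le3/2$ one has $\beta\approx0.22$, and the density of the $KL$-projection can fall to $\exp(-n^{\beta+o(1)})$. Power growth disappears exactly when $\varphi$ is finite on all of $\mathbb R$. For $\varphi_\gamma$, $\gamma>1$, we find the logarithmic law that replaces it, with its constant. For a bounded domain with a different midpoint our two exponents differ, and (\ref{main}) is left open.

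The examples are cosines of frequency $n+1$ with a slowly varying holomorphic amplitude. This is a two-scale ansatz of the kind used in homogenization. Fractional powers of $1-z$ already appear in the constructions of \cite{ADT} and \cite{De}. The upper bounds confine to a sector a holomorphic function whose real part is $p_n(w)(q_n(w)-w)$ on the circle.

Section 2 contains preliminaries. Section 3 gives the construction, and section 4 the upper bounds. Section 5 applies them to power divergences. The positive constants $C,c$ may change from line to line and never depend on $n$.

\section{Existence and characterization of the projections}

If $b_{\varphi^*}$ is finite, then $b_\varphi=+\infty$, and (\ref{A2}) gives $b_{\varphi^*}-\varphi'(x)\ge cx^{-2}$ for large $x$. Hence
\begin{equation}\label{steep}
\psi(b_{\varphi^*}-t^2)\ge c/|t|\quad\text{for small }t\ne0 .
\end{equation}
A symmetric bound holds at $a_{\varphi^*}$.

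\begin{proposition}\label{exist}
For $w\in\mathcal W$, (\ref{dual}) has a unique maximizer. It is the only $p\in\mathcal T_n$ with values in $]a_{\varphi^*},b_{\varphi^*}[$ such that $\psi(p)P\in M_n(w)$. The map $w\mapsto\|p_n(w)\|_\infty$ is weak$^*$ lower semi-continuous on $\mathcal W$.
\end{proposition}

\pf{Proposition \ref{exist}}
A maximizer $p$ has values in $[a_{\varphi^*},b_{\varphi^*}]$. Concavity along $\tau p$ gives $\int p(w-\psi(\tau p))\,dP\ge0$ for $0<\tau<1$. If $p$ touched an endpoint, it would do so to second order. Then $\int p(\psi(\tau p)-1)\,dP\to+\infty$ as $\tau\uparrow1$, by (\ref{steep}) and Fatou's Lemma, a contradiction. So the maximizers are the interior critical points, which are the $p$ of the statement. By Theorem \ref{BL} they have the same $q=\psi(p)$. This continuous function takes the value $1$, and $p=\varphi'(q)$ near such a point. Thus $p$ is unique.

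The set $\mathcal W$ is weak$^*$ compact and metrizable. If $w_j\to w$ and $p_n(w_j)\to p$, then $p$ maximizes (\ref{dual}) for $w$, by Fatou's Lemma. So the sets $\{w:\|p_n(w)\|_\infty\le C\}$ are closed. \eop

We next describe the projections of degree one. We use the bathtub principle: for finite $x$, $\rho_{x,y}(\mu)$ is the supremum of $\int f(t)\cos t\,dP(t)$ over functions $x\le f\le y$ of mean $\mu$. The supremum is unchanged if $f$ must be even and continuous, with values in $]x,y[$.

\begin{lemma}\label{prof}
Assume that $a_\varphi$ is finite, or that $\varphi=\varphi_\gamma$ with $\gamma>1$. For $\mu\in]a_\varphi,b_\varphi[$ and $B\ge0$ there is a unique $M=M(\mu,B)<b_{\varphi^*}$ such that the profile $\psi(M-B(1-\cos t))$ has mean $\mu$. It is continuous in $(\mu,B)$, and nondecreasing and $2$-Lipschitz in $B$. Put
\[
m(\mu,B):=\int\psi(M-B(1-\cos t))\cos t\,dP(t).
\]
Then, for fixed $\mu$:
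\begin{enumerate}
\item If $a_\varphi$ is finite, $m(\mu,B)$ increases from $0$ to $\rho_{a_\varphi,b_\varphi}(\mu)$, and $\psi(M)\le C(1+B)^{1/(\gamma_0+1)}$.
\item If $\varphi=\varphi_\gamma$, $m(\mu,\cdot)$ is strictly increasing, and as $B\to\infty$
\[
m(\mu,B)=I_\gamma\,((\gamma-1)B)^{\frac1{\gamma-1}}+o(1),\qquad \psi(M)\sim((\gamma-1)B)^{\frac1{\gamma-1}},
\]
where $I_\gamma:=\int|\cos t|^{\gamma'}dP(t)$ and $\gamma':=\gamma/(\gamma-1)$.
\end{enumerate}
\end{lemma}

\pf{Lemma \ref{prof}}
Here $a_{\varphi^*}=-\infty$. The mean is continuous and nondecreasing in $M$, and runs from $a_\varphi$ to $b_\varphi$, by (\ref{steep}) if $b_{\varphi^*}$ is finite. It increases strictly where it lies in $]a_\varphi,b_\varphi[$, since the profile then takes an interior value. This gives existence, uniqueness and continuity. The dependence on $B$ follows from $0\le1-\cos t\le2$. For two profiles $\psi(p_1),\psi(p_2)$ of mean $\mu$ with $B_1\ne B_2$,
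\[
(B_1-B_2)(m(\mu,B_1)-m(\mu,B_2))=\int(p_1-p_2)(\psi(p_1)-\psi(p_2))\,dP>0 .
\]

(1) The bathtub principle bounds $m$ from above. If $f$ is continuous, of mean $\mu$, with values in $]a_\varphi,b_\varphi[$, convexity and $\varphi\ge0$ give $\int\varphi(f)\,dP\ge B(\int f\cos t\,dP-m)$. This identifies the limit. The last bound is trivial if $b_\varphi$ is finite. Otherwise, if $y=\psi(M)$ is large, (\ref{A2}) shows that the profile exceeds $y/2$ where $Bt^2\le cy^{\gamma_0-1}$. The profile is at least $a_\varphi$ and has mean $\mu$, so $y^{\gamma_0+1}\le CB$.

(2) We have $\psi(x)=\psi_0(1+(\gamma-1)x)$, where $\psi_0(x):=|x|^{\gamma'-1}\operatorname{sgn}x$. So the profile is $((\gamma-1)B)^{\gamma'-1}\psi_0(x+\cos t)$ for some $x$. The functions $g_j(x)=\int\psi_0(x+\cos t)\cos jt\,dP$ are $C^1$ near $0$. Moreover $g_0$ is odd and increasing with $g_0'(0)>0$, and $g_1$ is even with $g_1(0)=I_\gamma$. The condition on the mean gives $x=O(B^{1-\gamma'})$, and then $g_1(x)=I_\gamma+o(B^{1-\gamma'})$. \eop

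For $F\in\mathbb C$ we write
\[
\Pi(\mu,F;t):=M(\mu,|F|)-|F|+\Re(e^{it}\overline F),\qquad \mathbf m(\mu,F):=m(\mu,|F|)\,\overline F/|F| ,
\]
with $\mathbf m(\mu,0)=0$. Then $t\mapsto\psi(\Pi(\mu,F;t))$ has mean $\mu$ and first Fourier coefficient $\mathbf m(\mu,F)$, which is continuous in $(\mu,F)$.

Finally, $V$ denotes the de la Vall\'ee Poussin kernel with $\widehat V(k)=1$ for $|k|\le n+1$ and $\widehat V(k)=0$ for $|k|\ge2n+2$. It satisfies
\begin{equation}\label{V}
|V(\theta)|+|V'(\theta)|/n\le Cn/(1+n^2\theta^2),\qquad|\theta|\le\pi .
\end{equation}

\section{Lower bounds for the dual optimal solution}

\begin{theorem}\label{lower}
Under (\ref{A1}) and (\ref{A2}), $\Lambda_n\ge n^{\beta-o(1)}$. If $\dom\varphi\ne\mathbb R$, then $\beta>0$, and
\[
\limsup_{n\to\infty}\frac{\log\|p_n(w)\|_\infty}{\log n}\ge\beta
\]
for all $w$ in a weak$^*$ residual subset of $\mathcal W$.
\end{theorem}

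We choose the polynomial first, and then find a density in $\mathcal W$ with the right moments. The next Lemma reduces this to the choice of two holomorphic functions.

\begin{lemma}\label{real}
Let $\varphi$ be as in Lemma \ref{prof}. Let $a<\mu<b$, $0<\rho<\rho_{a,b}(\mu)$ and $0<\ell<1$. Let $v\in\mathcal W$ be continuous, with values in $]a,b[$, and equal to $\mu$ on $[-2\ell,2\ell]$. There is $\varepsilon_0>0$ with the following property. Suppose that $F,Y$ are holomorphic in $\mathbb D$ and
\begin{gather}
F(0)=0,\qquad(1-|z|)|F'|\le C(1+|F|),\qquad(1-|z|)|Y'|\le C,\label{h1}\\
|\mathbf m(\mu,F)-Y|\le\rho\ \text{ in }\mathbb D,\qquad|F|+|Y|\le\varepsilon_0\ \text{ for }\ell\le|\arg z|\le\pi.\label{h2}
\end{gather}
Let $0<\alpha<1$, $r_n:=1-n^{-\alpha}$, and suppose that $B_n:=|F(r_n)|\to\infty$. Then there are $w_n\in\mathcal W$, converging weak$^*$ to $v$, with
\begin{equation}\label{out}
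\|p_n(w_n)\|_\infty\ge(1-o(1))B_n,\qquad\max q_n(w_n)\ge\psi\big(M(\mu,(1-o(1))B_n)\big)-o(1).
\end{equation}
\end{lemma}

\pf{Lemma \ref{real}}
Choose an even continuous $\Omega$ of mean $0$ with $a<\mu+\Omega<b$ and $\int\Omega\cos t\,dP=\rho$. For $|h|\le\rho$ put $\Omega_h(t):=|h|\,\Omega(t+\arg h)/\rho$. This is continuous in $(h,t)$, with mean $0$ and first Fourier coefficient $h$. Set $N:=n+1$ and
\[
F_n(\theta):=F(r_nz),\quad Y_n(\theta):=Y(r_nz),\quad B:=|F_n|,\quad h:=\mathbf m(v,F_n)-Y_n,
\]
\[
w^\circ(\theta):=v(\theta)+\Omega_{h(\theta)}(N\theta).
\]
By (\ref{h2}), if $\varepsilon_0\le1$ is small enough, then $|h|\le\rho$ and $w^\circ$ stays in a fixed compact subinterval of $]a,b[$. All error terms below are uniform in $\theta$ and $\theta_0$.

\emph{Step 1: an approximate polynomial.} By (\ref{h1}), Gronwall's Lemma and Cauchy's estimates,
\[
B\le n^C,\quad|F_n^{(k)}|\le C_kn^{k\alpha}(1+B),\quad|Y_n|\le C\log n,\quad|Y_n'|\le Cn^\alpha .
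\]
If $\varphi=\varphi_\gamma$, then also $B\le C(\log n)^{\gamma-1}$, by (\ref{h2}) and Lemma \ref{prof}(2). Fix $\alpha<\alpha'<1$, and put $\omega:=n^{-\alpha'}$ and $\tau:=Cn^{\alpha-\alpha'}$. For $|\theta-\theta_0|\le2\omega$ and $B_0:=B(\theta_0)$,
\begin{equation}\label{slow}
|F_n(\theta)-F_n(\theta_0)|\le\tau(1+B_0),\qquad|Y_n(\theta)-Y_n(\theta_0)|\le\tau .
\end{equation}
Let $\chi$ be a smooth real function on $\mathbb C$ with $\chi(x)=|x|$ for $|x|\ge1$. Let $j$ be a standard nonnegative mollifier supported in $[-\omega,\omega]$. Define
\[
p^\circ:=\big(M(v,B)-B+\chi(F_n)\big)*j-\chi(F_n)+\Re(z^N\overline{F_n}).
\]
The $k$th derivatives of $\chi$ are $O((1+|x|)^{1-k})$. So the first two terms have $k$th derivatives $O(n^{C+k\alpha'})$, with $C$ independent of $k$. Since $F(0)=0$, the spectrum of $z^N\overline{F_n}$ lies in $]-\infty,n]$, and its coefficient at $N-k$ is $O(k^Cr_n^k)$. Hence the $n$th Fourier sum $p\in\mathcal T_n$ of $p^\circ$ satisfies
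\begin{equation}\label{trunc}
\|p-p^\circ\|_\infty=O(n^{-L})\quad\text{for every }L.
\end{equation}

\emph{Step 2: freezing the coefficients.} We claim that
\begin{equation}\label{freeze}
V*\psi(p^\circ)=v+2\Re\big(z^N\mathbf m(v,F_n)\big)+o(1).
\end{equation}
Fix $\theta_0$ and let $q_0(\theta):=\psi(\Pi(v(\theta_0),F_n(\theta_0);N\theta))$. The main term of (\ref{freeze}) at $\theta_0$ is exactly $V*q_0(\theta_0)$. We compare $\psi(p^\circ)$ with $q_0$ on the window $|\theta-\theta_0|\le\omega$.

If $B_0\le3$, then $\psi(p^\circ)-q_0=o(1)$ there, by (\ref{slow}) and uniform continuity on compact sets. Let $B_0>3$. Then $|\theta_0|<\ell$, and on the window
\begin{equation}\label{big}
p^\circ=M(\mu,B)*j-B(1-\cos t),\qquad t=t(\theta):=N\theta-\arg F_n(\theta).
\end{equation}
Put $B_\pm:=(1\pm2\tau)B_0$. Then $B_-\le B\le B_+$, and the convolution lies between $M(\mu,B_-)$ and $M(\mu,B_+)$. If $\varphi=\varphi_\gamma$, the arguments of $\psi$ in $\psi(p^\circ)$ and in $q_0$ differ by $O(\tau B_0)$ and are bounded by a power of $\log n$. So again $\psi(p^\circ)-q_0=o(1)$.

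If $a_\varphi$ is finite, both $\psi(p^\circ)$ and the profile with parameters $(\mu,B_0)$ lie between
\[
q_\pm(t):=\psi\big(M(\mu,B_\pm)-B_\mp(1-\cos t)\big).
\]
For $\lambda\ge1$ and $g\ge0$ nonincreasing,
\[
\int g(\lambda(1-\cos t))\,dP\ge c(\lambda)\int g(1-\cos t)\,dP,\qquad c(\lambda):=\tfrac2\pi\arcsin\lambda^{-1/2}.
\]
For indicators this holds because $\arcsin(\lambda^{-1/2}x)/\arcsin x$ is nonincreasing on $]0,1]$, and the general case follows by superposition. With $\lambda=B_+/B_-$ we obtain
\[
c(\lambda)(\mu-a_\varphi)\le\int(q_--a_\varphi)\,dP\le\int(q_+-a_\varphi)\,dP\le(\mu-a_\varphi)/c(\lambda).
\]
Thus $\int(q_+-q_-)\,dP=o(1)$. Take $x=t(\theta)-t(\theta_0)$ as variable on the window. We have $dx/d\theta=N(1+o(1))$ and $x=N(\theta-\theta_0)+O(\tau)$, so (\ref{V}) gives
\[
V(\theta_0-\theta)\,d\theta=\Big(\frac{V(-x/N)}N+\frac{o(1)}{1+x^2}\Big)dx .
\]
Summing over periods in $x$, we see that the window contributes the same amount, up to $o(1)$, to $V*\psi(p^\circ)(\theta_0)$ and to $V*q_0(\theta_0)$. By (\ref{V}), this is also true in the two preceding cases.

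In all cases, these comparisons show that $|\psi(p^\circ)|$ and $|q_0|$ have average $O(\log n)$ on every arc of length $1/n$. So the complement of the window contributes $O(\log n/(n\omega))$. This proves (\ref{freeze}).

\emph{Step 3: passing to $p$.} We claim that $q:=\psi(p)$ is defined and that $q-\psi(p^\circ)=o(1)$. For $\varphi_\gamma$ this follows from (\ref{trunc}) as above. If $\dom\varphi$ is bounded, $\psi$ is uniformly continuous on $\mathbb R$. In the remaining case, $\psi(p^\circ)\le n^{C_1}$ by Lemma \ref{prof}(1). Fix a large $x_1$. Then $\psi$ is uniformly continuous on $]-\infty,\varphi'(x_1)]$. By (\ref{A2}), it is $n^C$-Lipschitz on $[\varphi'(x_1),\varphi'(2n^{C_1})]$, and $\varphi'(2n^{C_1})-\varphi'(n^{C_1})\ge n^{-C}$. So (\ref{trunc}) gives the claim.

\emph{Step 4: the bounded density.} The function $y:=2\Re(z^NY_n)$ is orthogonal to $\mathcal T_n$. By (\ref{slow}) and Lemma \ref{prof}, the functions $v$, $h$ and $Y_n$ oscillate by $o(1)$ on each window. Freezing them gives
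\[
V*(w^\circ+y)=v+2\Re(z^N(h+Y_n))+o(1)=V*q+o(1),
\]
and also shows that $w^\circ\to v$ weak$^*$. Put
\[
w_n:=w^\circ+V*(q-w^\circ-y).
\]
Then $a\le w_n\le b$ for large $n$, $w_n\to v$ weak$^*$, and $w_n-q$ is orthogonal to $\mathcal T_n$.

\emph{Step 5: the total mass.} Let $v_1\ge0$ be continuous, nonzero, and vanish on $[-2\ell,2\ell]$. The construction applies to $v+\lambda v_1$, uniformly for small $|\lambda|$. The mass $\int q\,dP$ is continuous in $\lambda$ and tends uniformly to $1+\lambda\int v_1\,dP$. So it equals $1$ for some $\lambda=\lambda_n\to0$. With this choice $w_n\in\mathcal W$, and $p=p_n(w_n)$ by Proposition \ref{exist}. Finally, (\ref{out}) follows from (\ref{big}) with $\theta_0=0$, evaluated where $\cos t=\pm1$. \eop

\pf{Theorem \ref{lower}}
If $\dom\varphi=\mathbb R$ then $\beta=0$. In that case it suffices to note that $\|p_n(w)\|_\infty$ stays away from $0$ when $\widehat w(1)\ne0$. Otherwise we may assume that $a_\varphi$ is finite, after replacing $\varphi(x)$ by $\varphi(2-x)$ and $w$ by $2-w$ if necessary.

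Let $\mu$ attain the maximum in (\ref{beta}), and write $\rho_\infty:=\rho_{a_\varphi,b_\varphi}(\mu)$. Fix $0<\beta'<\beta$, put $\vartheta:=\pi\beta'/2$, and choose $\rho$ and $\varepsilon>0$ with
\[
\rho_\infty\sin\vartheta+3\varepsilon\le\rho<\rho_{a,b}(\mu).
\]
Let $v,\ell,\varepsilon_0$ be as in Lemma \ref{real}. By the Weierstrass theorem there is a polynomial $\widetilde m(x)$ in $1/(1+x)$ with $\widetilde m(0)=0$ and $|\widetilde m-m(\mu,\cdot)|\le\varepsilon$ on $[0,+\infty]$. For small $\eta,\eta_1>0$ define
\[
X:=\eta\log\frac1{1-z},\qquad F:=X+\eta_1\big((1-z)^{-\beta'}-1\big),\qquad Y:=\widetilde m(X)\cos\vartheta .
\]
Note that $\Re X\ge-\eta\log2$ and $|\Im X|\le\eta\pi/2$. Since $\Re F>-2$ and $Y$ is bounded, (\ref{h1}) holds.

Choose $L$ large, independently of $\eta$ and $\eta_1$. Where $\Re X\ge L$, we then have
\[
|\arg F|\le\vartheta,\qquad|m(\mu,|F|)-\rho_\infty|\le\varepsilon,\qquad|\widetilde m(X)-\rho_\infty|\le2\varepsilon .
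\]
Since $|e^{it}-\cos\vartheta|\le\sin\vartheta$ for $|t|\le\vartheta$, it follows that $|\mathbf m(\mu,F)-Y|\le\rho$ there.

Where $\Re X\le L$, we have $|1-z|\ge e^{-L/\eta}$. Given $\eta$, choose $\eta_1$ so that $|F-X|\le\eta$ on this set. Then $F$ and $X$ are within $O(\eta)$ of a common point $x\in[0,L]$. For small $\eta$, uniform continuity gives
\[
|\mathbf m(\mu,F)-Y|\le(1-\cos\vartheta)\,m(\mu,x)+2\varepsilon\le\rho .
\]
Also $|F|+|Y|=O(\eta)$ for $|\arg z|\ge\ell$. Thus (\ref{h2}) holds, and Lemma \ref{real} gives $w_n\to v$ with $\|p_n(w_n)\|_\infty\ge cn^{\alpha\beta'}$. Letting $\alpha\uparrow1$ and $\beta'\uparrow\beta$ proves the first assertion.

The admissible functions $v$, with $\ell$ arbitrary, are dense in $\mathcal W$. So for $\beta'<\beta$ and every $k$, the set $\bigcup_{n\ge k}\{w:\|p_n(w)\|_\infty>n^{\beta'}\}$ is dense. It is open by Proposition \ref{exist}, and Baire's theorem concludes the proof. \eop

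\section{Upper bounds for the dual optimal solution}

\subsection{On general domains}

\begin{theorem}\label{up1}
Assume (\ref{A1}) and (\ref{A2}). Let $d\le+\infty$ be the distance from $(a+b)/2$ to $\{a_\varphi,b_\varphi\}$. Then
\[
\Lambda_n\le n^{\overline\beta+o(1)},\qquad\overline\beta:=\frac2\pi\arcsin\frac{b-a}{2d}.
\]
Consequently (\ref{main}) holds if $\dom\varphi=\mathbb R$, or if $\dom\varphi$ is bounded with midpoint $(a+b)/2$.
\end{theorem}

We first fix some notation, which is used until the end of the paper. Let $n$ be large, $w\in\mathcal W$, $p=p_n(w)$ and $q=q_n(w)$. For $\zeta\in\mathbb D$, let $P_\zeta$ be the Poisson kernel, and write $\av f:=\int fP_\zeta\,dP$. We always assume that
\[
\delta:=\frac1{n(1-|\zeta|)}\le\frac18 .
\]
Then $|\zeta|^n\le e^{-1/\delta}\le\delta$ and $|P_\zeta'|\le2\delta nP_\zeta$. Constants do not depend on $w$ or $\zeta$.

Let $K\in\mathcal T_n$ be the sum of the Fej\'er kernel of degree $n-1$ and its translate by $\pi/n$. It is comparable to $n/(1+n^2\theta^2)$, hence to $P_{1-1/n}$. For $f\in\mathcal T_n$, the identity $f=V*f$ and Harnack's inequality give
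\begin{gather}
|f(\theta')|+|f'(\theta')|/n\le C\,K*|f|(\theta)\quad\text{if }|\theta'-\theta|\le4/n,\label{K1}\\
\av{K*|f|}\le C\av{|f|},\qquad|f(\arg\zeta)|\le C\delta^{-1}\av{|f|}.\label{K2}
\end{gather}

To localize, put $l:=\lceil n\sqrt\delta\,\rceil$ and
\[
H(z):=\sqrt{1-|\zeta|^2}\ \frac{1-(\overline\zeta z)^l}{1-\overline\zeta z}.
\]
This polynomial has no zero in $\overline{\mathbb D}$. Since $|\zeta|^l\le\sqrt\delta$, we have on the circle
\begin{equation}\label{H}
H(ze^{i\sigma})\overline{H(z)}=P_\zeta\,(1+O(\sqrt\delta))\ \text{ for }|\sigma|\le4/n,\qquad(|H|^2)'=O(n\sqrt\delta)P_\zeta .
\end{equation}
Recall the classical inequality
\[
\int|f\cos\vartheta+n^{-1}f'\sin\vartheta|\,dP\le\int|f|\,dP,\qquad f\in\mathcal T_n .
\]
It holds because the function on the left is a convex combination of translates of $\pm f$; see \cite{Bo}, section 11.4. Apply it to $f|H|^2\in\mathcal T_{n+l}$, first with $\vartheta=\pi/2$ to control $\av{|f'|}$, then with any $\vartheta$. We get
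\begin{equation}\label{Bern}
\av{|f\cos\vartheta+n^{-1}f'\sin\vartheta|}\le(1+C\sqrt\delta)\av{|f|}.
\end{equation}

For $f\in\mathcal T_n$, let $\widetilde f$ be the algebraic polynomial equal to $z^nf$ on the circle. Let $g$ be real and bounded, with $\widehat g(k)=0$ for $|k|<n$, and put $G(\zeta):=\sum_{k\ge n}\widehat g(k)\zeta^{k-n}$. Then $g=2\Re(z^nG)$ and $\av{z^{-n}g}=G(\zeta)+\overline{\zeta^{2n}G(\zeta)}$. Therefore
\begin{equation}\label{prod}
\av{fg}=2\Re\big(\widetilde f(\zeta)G(\zeta)\big),\qquad|G(\zeta)|\le2\av{|g|}.
\end{equation}
Unless stated otherwise, $g=q-w$. We put $Z:=2\widetilde pG$, so that $Z(0)=0$ and $\Re Z=\av{p(q-w)}$. Taking $f=1$ in (\ref{prod}) gives $|\av g|\le\av{|g|}/2$, that is,
\begin{equation}\label{bal}
\av{|g|}\le4\min\big(\av{g_+},\av{g_-}\big).
\end{equation}
The functions $p$ and $q-1$ have the same sign, and the limits of $\psi$ lie outside $[a,b]$. So there is $C_0$ with $p(q-w)+C_0\ge c(1+|p|+p(q-1))$ pointwise. Hence
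\begin{equation}\label{S}
S:=\Re Z+C_0\ge c\,\av{1+|p|+p(q-1)}.
\end{equation}

\begin{lemma}\label{sector}
Let $0<\vartheta<\pi/2$. Suppose that for every $\varepsilon>0$ there are $\delta_0$ and $C_\varepsilon$, independent of $n$ and $w$, such that $|\Im Z|\le(\tan\vartheta+\varepsilon)S+C_\varepsilon$ whenever $\delta\le\delta_0$. Then $\Lambda_n\le n^{2\vartheta/\pi+o(1)}$.
\end{lemma}

\pf{Lemma \ref{sector}}
Let $\tan\vartheta'=\tan\vartheta+\varepsilon$. For a suitable constant $C'$, the function $(Z+C')^{\pi/(2\vartheta')}$ has positive real part in $|\zeta|<1-1/(\delta_0n)$. Since $Z(0)=0$, this gives $|Z|=O(n^{2\vartheta'/\pi})$ on $|\zeta|=1-2/(\delta_0n)$. Now use (\ref{S}) and (\ref{K2}). \eop

The next Lemma expresses $\Im Z$, up to a small error, without $q$. It is an identity of Pohozaev type, based on the fact that $p'q$ is a derivative.

\begin{lemma}\label{noether}
We have $\Im Z=-n^{-1}\av{p'w}+O(\delta S)$.
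\end{lemma}

\pf{Lemma \ref{noether}}
The polynomial attached to $p'/n$ is $-i\widetilde p(\zeta)+i\zeta\widetilde p\,'(\zeta)/n$. By Cauchy's formula, $|\widetilde p\,'(\zeta)|\le\av{|p|}/(1-|\zeta|^2)$. So (\ref{prod}) gives
\[
n^{-1}\av{p'(q-w)}=\Im Z+O\big(\delta\av{|p|}\av{|g|}\big).
\]
Since $q$ is a nondecreasing function of $p$, Chebyshev's inequality gives $\av{p_\pm}\av{(q-1)_\pm}\le\av{p(q-1)}$. With (\ref{bal}) and (\ref{S}), this yields $\av{|p|}\av{|g|}\le CS$. Finally $p'q=(\varphi^*(p))'$ and $p\le\varphi^*(p)\le pq$. Integration by parts gives $n^{-1}|\av{p'q}|\le2\delta\av{|\varphi^*(p)|}\le C\delta S$. \eop

\pf{Theorem \ref{up1}}
Put $x_0:=(a+b)/2$. Fix $d'$ with $(b-a)/2<d'<d$, and define $t>0$ by $(b-a)\sqrt{1+t^2}=2d'$. Pointwise, $p(q-x_0)\ge d'|p|-C$. Also $\av{p'}/n=O(\delta S)$. By Lemma \ref{noether} and (\ref{Bern}),
\begin{align*}
\Re Z\pm t\Im Z&=\av{p(q-x_0)}-\av{(p\pm tp'/n)(w-x_0)}+O(\delta S)\\
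&\ge-C\sqrt\delta\,S-C .
\end{align*}
Lemma \ref{sector} applies with $\tan\vartheta=1/t$, that is, $\sin\vartheta=(b-a)/(2d')$. Let $d'\uparrow d$. In the two special cases, the choice $\mu=x_0$ in (\ref{beta}) shows that $\beta\ge\overline\beta$. So (\ref{main}) follows from Theorem \ref{lower}. \eop

\subsection{On half-lines}

\begin{theorem}\label{up2}
Assume (\ref{A1}) and (\ref{A2}). If exactly one of $a_\varphi,b_\varphi$ is finite, then $\Lambda_n=n^{\beta+o(1)}$.
\end{theorem}

Here (\ref{Bern}) is not sharp enough. We replace it by the following inequality, in which $\sin(N\theta/2)$ gives equality.

\begin{lemma}\label{key}
Let $N\ge3$, $0<s\le\pi/2$ and $\sigma:=2s/N$. Let $f$ be a real multiple of $\prod_{j=1}^N\sin\frac{\theta-t_j}2$, with $t_j$ real. Then
\[
\int\big(f(\theta)f(\theta+\sigma)\big)_-\,dP\le\frac{\sin s-s\cos s}\pi\int f^2\,dP .
\]
\end{lemma}

\pf{Lemma \ref{key}}
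Put $\nu:=N/2$ and write $f=\sum c_\xi e^{i\xi\theta}$, with $\xi\in\{-\nu,-\nu+1,\dots,\nu\}$. The functions $f_j(\theta):=f(\theta)/\sin\frac{\theta-t_j}2$ have frequencies in $J:=\{-\nu+\frac12,\dots,\nu-\frac12\}$. From $2f'/f=\sum_j\cot\frac{\theta-t_j}2$ we get the Christoffel-Darboux type identity
\[
\sum_jf_j(x)f_j(y)=2\,\frac{f(x)f'(y)-f'(x)f(y)}{\sin\frac{x-y}2}.
\]
Set $x=y+u$ and average over $y$. The right side becomes $4\sum_\xi|c_\xi|^2\xi\sin(\xi u)/\sin(u/2)$. Comparing coefficients, we find for $k\in J$
\begin{equation}\label{trace}
\sum_j|\widehat{f_j}(k)|^2=4\sum_{|\xi|>|k|}|\xi||c_\xi|^2\le2N\int f^2\,dP .
\end{equation}

Let $D(y):=\sum_{k\in J}e^{iky}=\sin(\nu y)/\sin(y/2)$, which is positive on $[0,\sigma]$. For real $h$ with frequencies in $J$, define
\begin{align*}
\Gamma(h)&:=\frac14\int_0^\sigma\sin(\nu y)\sin(\nu(\sigma-y))\Big(\frac{h(-y)}{D(y)}+\frac{h(\sigma-y)}{D(\sigma-y)}\Big)^2dy\\
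&=\sum_{k,k'\in J}\Gamma_{kk'}\,\widehat h(k)\overline{\widehat h(k')}.
\end{align*}
If $f(\theta)f(\theta+\sigma)<0$, then $\theta\equiv t_j-y$ for some $j$ and some $0<y<\sigma$. In that case
\[
-f(\theta)f(\theta+\sigma)=\sin(\nu y)\sin(\nu(\sigma-y))\,\frac{f_j(t_j-y)}{D(y)}\,\frac{f_j(t_j+\sigma-y)}{D(\sigma-y)}.
\]
Since $xx'\le(x+x')^2/4$, the integral to be estimated is at most $(2\pi)^{-1}\sum_j\Gamma(f_j(t_j+\cdot))$. Suppose that all $\Gamma_{kk'}\ge0$. By (\ref{trace}) and the Cauchy-Schwarz inequality, this is then at most $\pi^{-1}N\,\Gamma(D)\int f^2dP$. As $\Gamma(D)=(\sin s-s\cos s)/N$, the Lemma follows.

It remains to check the sign. Using the symmetry $y\mapsto\sigma-y$,
\[
2\Gamma_{kk'}=\int_0^\sigma\sin\tfrac y2\,\sin\tfrac{\sigma-y}2\Big[\frac{D(\sigma-y)}{D(y)}\cos((k-k')y)+\cos(ky+k'(\sigma-y))\Big]dy .
\]
If $|k-k'|\le\nu$, both cosines are nonnegative. Otherwise $k$ and $k'$ have opposite signs. Write $y=\sigma u$. The first cosine is at least $\cos\pi u$. The second is at least $\cos(\frac\pi2\max(u,1-u))\ge\sqrt2\min(u,1-u)$. Also $D(\sigma-y)/D(y)\le N/D(y)\le\pi/2$. The product of the two sines lies between $0.95$ and $1$ times $\sigma^2u(1-u)/4$, because $1-\sigma^2/24\ge0.95$. Hence
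\begin{align*}
8\sigma^{-3}\Gamma_{kk'}&\ge0.95\sqrt2\int_0^1u(1-u)\min(u,1-u)\,du-\frac\pi2\int_{1/2}^1u(1-u)|\cos\pi u|\,du\\
&=0.95\cdot\frac{5\sqrt2}{96}-\Big(\frac18-\frac{\pi-2}{2\pi^2}\Big)>0.069-0.068>0 .\qquad\blacksquare
\end{align*}

\pf{Theorem \ref{up2}}
By reflection, assume that $a_\varphi$ is finite, and let $s$ be given by (\ref{s}). In view of Theorem \ref{lower}, it suffices to verify the hypothesis of Lemma \ref{sector} with $\vartheta=\pi/2-s$.

\emph{Step 1: a consequence of Lemma \ref{key}.} Let $A$ be a polynomial of degree at most $N$ without zeros in $\overline{\mathbb D}$. The argument of $e^{-iN\theta/2}A(e^{i\theta})$ changes by $-N\pi$ over one turn. So its real and imaginary parts each have $N$ zeros, and have the form required in Lemma \ref{key}. For such an $f$, Parseval's identity gives $\int f(\theta)f(\theta\pm\sigma)\,dP\ge\cos s\int f^2dP$. Therefore
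\[
\int f(\theta)f(\theta\pm\sigma)(w-a_\varphi)\,dP\ge\Big[(a-a_\varphi)\cos s-(b-a)\frac{\sin s-s\cos s}\pi\Big]\int f^2dP=0 .
\]
Adding the two parts, we obtain
\begin{equation}\label{pos}
\int\Re\big(e^{\mp is}A(ze^{\pm i\sigma})\overline{A(z)}\big)(w-a_\varphi)\,dP\ge0,\qquad\sigma=2s/N .
\end{equation}

\emph{Step 2: $p$ is almost nonpositive.} Since $g_-\le b-a_\varphi$, (\ref{bal}) and (\ref{prod}) give $\av{|g|}+|G|\le C$. Taking $\delta=1/8$, we deduce that
\begin{equation}\label{mass}
\int_I(q-a_\varphi)\,dP\le C/n\quad\text{for every arc }I\text{ of length }1/n .
\end{equation}
Let $0<\varepsilon<1$. Below, only the constants $C_\varepsilon$ depend on $\varepsilon$. By (\ref{mass}), every arc of length $\varepsilon/n$ contains a point where $q\le C/\varepsilon$. At such a point $p\le C_\varepsilon$, because $b_\varphi=+\infty$. So (\ref{K1}) gives
\begin{equation}\label{maj}
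p<p_1:=C_\varepsilon+C\varepsilon\,K*|p|\in\mathcal T_n .
\end{equation}
Put $u:=p_1-p>0$. The functions $P_\zeta$ and $K*|f|$ vary by bounded factors on arcs of length $1/n$. Hence (\ref{mass}) and (\ref{K2}) give $\av{(q-a_\varphi)K*|f|}\le C\av{|f|}$ for $f\in\mathcal T_n$. Moreover $p_-(q-a_\varphi)\le\varepsilon p_-+C_\varepsilon$, because $\psi(-\infty)=a_\varphi$. It follows that
\begin{equation}\label{small}
\av{p_1}+\av{u(q-a_\varphi)}\le C\varepsilon S+C_\varepsilon,\qquad\av u\le CS+C_\varepsilon .
\end{equation}
By (\ref{K1}), we also have $\av{u(\cdot\pm\sigma)(q-a_\varphi)}\le C\av u$ for $0\le\sigma\le4/n$.

\emph{Step 3: the sector.} By the Fej\'er-Riesz theorem, $u=|\Phi|^2$ for a polynomial $\Phi$ of degree at most $n$ without zeros in $\overline{\mathbb D}$. Let $N:=n+l$, $\sigma:=2s/N$ and
\[
R:=\Re\big(e^{\mp is}\Phi(ze^{\pm i\sigma})\overline{\Phi(z)}\big)\in\mathcal T_n .
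\]
By (\ref{pos}) with $A=\Phi H$, and (\ref{H}), we have $\av{R(w-a_\varphi)}\ge-C\sqrt\delta\av u$. By the Cauchy-Schwarz inequality and Step 2, $|\av{R(q-a_\varphi)}|\le C\sqrt\varepsilon\,S+C_\varepsilon$. Thus
\begin{equation}\label{RG}
2\Re(\widetilde RG)=\av{R(q-w)}\le C(\sqrt\varepsilon+\sqrt\delta)S+C_\varepsilon .
\end{equation}
With $\Phi^*(\zeta):=\zeta^n\overline{\Phi(1/\overline\zeta)}$, we have $\widetilde u=\Phi\Phi^*$ and
\[
2\widetilde R(\zeta)=e^{\mp is}\big[\Phi(\zeta e^{\pm i\sigma})\Phi^*(\zeta)+e^{\pm il\sigma}\Phi(\zeta)\Phi^*(\zeta e^{\pm i\sigma})\big].
\]
On the arc from $\zeta$ to $\zeta e^{\pm i\sigma}$, the polynomials $\Phi$ and $\Phi^*$ are $O(\av u^{1/2})$ and their derivatives are $O(n\delta\av u^{1/2})$. Also $l\sigma=O(\sqrt\delta)$. Therefore
\[
\widetilde R=e^{\mp is}\widetilde u+O(\sqrt\delta\av u)=-e^{\mp is}\widetilde p+O\big(\av{p_1}+\sqrt\delta\av u\big).
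\]
As $G$ is bounded, (\ref{small}) and (\ref{RG}), taken with both signs, give
\[
\sin s\,|\Im Z|\le\cos s\,\Re Z+C(\sqrt\varepsilon+\sqrt\delta)S+C_\varepsilon .
\]
This is the hypothesis of Lemma \ref{sector}. \eop

\section{Applications to the power divergences}

\subsection{On probability measures}

\begin{corollary}\label{cor}
Let $\varphi=\varphi_\gamma^+$ with $\gamma>-1$, let $0<a<1<b$, and let $\beta$ be given by (\ref{s}) with $a_\varphi=0$. Then
\[
\sup_{w\in\mathcal W}\max q_n(w)=n^{\frac\beta{\gamma+1}+o(1)},\qquad
\inf_{w\in\mathcal W}\min q_n(w)=\begin{cases}n^{-\frac\beta{1-\gamma}+o(1)}&\text{if }\gamma<1,\\ \exp(-n^{\beta+o(1)})&\text{if }\gamma=1.\end{cases}
\]
If $\gamma>1$ and $n$ is large, some $q_n(w)$ vanishes on an arc.
\end{corollary}

\pf{Corollary \ref{cor}}
By (\ref{maj}), $\min p=-\|p\|_\infty$ as soon as $\|p\|_\infty$ is large. So the statements on $\min q=\psi(\min p)$ follow from Theorem \ref{up2}.

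Let $y=\max q$ be large and attained at $\theta_0$. Since $|p''|\le n^2\|p\|_\infty$, we have $q\ge y/2$ wherever $n^2\|p\|_\infty(\theta-\theta_0)^2\le cy^{\gamma-1}$. Then (\ref{mass}) gives $y^{\gamma+1}\le C\|p\|_\infty$, which is the upper bound.

For the lower bound, let $y=\psi(M(\mu,B))$. Since $\psi(M-x)=y\,\psi(-xy^{1-\gamma})$,
\[
\mu\le y\int_{\mathbb R}\psi(-cBy^{1-\gamma}t^2)\,dt=Cy^{(\gamma+1)/2}B^{-1/2}.
\]
The integral is finite because $\gamma>-1$. Now apply the second part of (\ref{out}) to the densities built in the proof of Theorem \ref{lower}. \eop

\subsection{On signed measures}

\begin{theorem}\label{log}
Let $\varphi=\varphi_\gamma$ on $\mathbb R$, with $\gamma>1$, and let $a<1<b$. Then, as $n\to\infty$,
\[
\sup_{w\in\mathcal W}\|q_n(w)\|_\infty\sim\frac{2(b-a)}{\pi^2\gamma I_\gamma}\log n,\qquad I_\gamma=\int|\cos t|^{\gamma/(\gamma-1)}\,dP(t).
\]
\end{theorem}

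For $\gamma=2$ this agrees with the classical value $4\pi^{-2}\log n$ of the Lebesgue constants. Together, Corollary \ref{cor} and Theorem \ref{log} measure the gain from admitting signed measures.

\pf{Theorem \ref{log}}
\emph{Lower bound.} Take $\mu=(a+b)/2$, so that $\rho_{a,b}(\mu)=(b-a)/\pi$. Choose $c_1$ and $\rho$ with $0<\gamma c_1<\rho<(b-a)/\pi$, and then $v,\ell,\varepsilon_0$ as in Lemma \ref{real}. By Lemma \ref{prof}(2), the inverse of $m(\mu,\cdot)$ equals $c_2(y+o(1))^{\gamma-1}$ as $y\to\infty$, where $c_2:=I_\gamma^{1-\gamma}/(\gamma-1)$. So this inverse can be written
\[
c_2(1+y)^{\gamma-1}+(1+y)^{\gamma-2}k(y),
\]
with $k$ continuous on $[0,+\infty]$. Replace $k$ by a polynomial $k_1$ in $1/(1+y)$ that agrees with $k$ at $0$ and at $+\infty$. Call the resulting function $E$. It is holomorphic in $\Re y>-1$, and $E(0)=0$.

For real $y\to\infty$ we have $E(y)=c_2(y+O(\|k-k_1\|_\infty)+o(1))^{\gamma-1}$, uniformly in $k_1$ near $k$. On bounded intervals we can use the uniform continuity of $\mathbf m$. So we may fix $k_1$ such that $|\mathbf m(\mu,E(y))-y|\le\rho/2$ for all $y\ge0$. If $\Re y\to\infty$ with $\Im y$ bounded, then $E(y)=c_2(y+o(1))^{\gamma-1}$. Consequently
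\begin{equation}\label{strip}
\mathbf m(\mu,E(y))-y=|y|e^{-i(\gamma-1)\arg y}-y+o(1)=-i\gamma\Im y+o(1).
\end{equation}
Define
\[
X:=\eta\log\frac1{1-z},\qquad Y:=X+\frac{2c_1}\pi\log\Big(1+\frac{\eta_1z}{1-z}\Big),\qquad F:=E(Y).
\]
For small $\eta$ and $\eta_1$, the function $Y$ takes values in the half-strip $\Re y\ge-1/2$, $|\Im y|\le c_1+\eta\pi/2$. There $|E'|\le C(1+|E|)$, so (\ref{h1}) holds.

As in the proof of Theorem \ref{lower}, choose $L$ large, then $\eta$ small, then $\eta_1$ small. Where $\Re X\ge L$, (\ref{strip}) gives $|\mathbf m(\mu,F)-Y|\le\rho$. Elsewhere $Y$ is within $O(\eta)$ of $[0,L]$, and the same bound holds by continuity. For $|\arg z|\ge\ell$, both $F$ and $Y$ are $O(\eta)$. So Lemma \ref{real} applies, and
\[
m(\mu,B_n)\ge Y(r_n)-\rho\ge\frac{2c_1\alpha}\pi\log n-C .
\]
By (\ref{out}) and Lemma \ref{prof}(2), $\max q_n(w_n)\ge(1-o(1))\,m(\mu,B_n)/I_\gamma$. Let $\alpha\uparrow1$ and $c_1\uparrow(b-a)/(\pi\gamma)$.

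\emph{Upper bound, Step 1: the order of growth.} Put $u:=1+(\gamma-1)p$, so that $q=\psi_0(u)$. Let $x=x(\zeta):=\av{|q|^\gamma}^{1/\gamma}$. Then $\av{|u|}\le\av{|u|^{\gamma'}}^{1/\gamma'}=x^{\gamma-1}$. Consider
\[
Z_1:=2\widetilde uG+C_1=(\gamma-1)Z+2\zeta^nG+C_1 .
\]
By (\ref{prod}) and Lemma \ref{noether},
\begin{equation}\label{Z1}
\Re Z_1=x^\gamma+C_1+O(x^{\gamma-1}),\qquad\Im Z_1=-n^{-1}\av{u'w}+O(\delta(1+x^\gamma)).
\end{equation}
Choose $C_1$ so that $\Re Z_1\ge(1+x^\gamma)/2$, and put $W:=Z_1^{1/\gamma}$. By (\ref{Bern}), $|W|$ is comparable to $1+x$, and $|\arg Z_1|\le C/|W|+C\delta$.

Let $\delta\le1/16$. On the disc of centre $\zeta$ and radius $(1-|\zeta|)/2$, Harnack's inequality shows that $|W|$ varies by a bounded factor. The gradient estimate for the harmonic function $\arg Z_1$ then gives $(1-|\zeta|)|W'|\le C+C\delta|W|$. By Gronwall's Lemma, for $\zeta_1$ on the segment $[0,\zeta]$,
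\begin{equation}\label{gron}
|W(\zeta)|\le e^{C\delta}\Big(|W(\zeta_1)|+C\log\frac{1-|\zeta_1|}{1-|\zeta|}\Big).
\end{equation}
Taking $\zeta_1=0$ gives $x\le C\log n$.

\emph{Step 2: $u$ is locally a cosine.} Let $x\ge1$. Put $u_0(\theta):=2\Re(\widetilde u(\zeta)z^{-n})$, a cosine of amplitude $B:=2|\widetilde u(\zeta)|\le2x^{\gamma-1}$. Then $|\widetilde u(\zeta)-\widetilde u_0(\zeta)|\le Be^{-2/\delta}$. The function $\psi_0(u_0)$ has mean $0$ and period $2\pi/n$. So (\ref{prod}) applies to $f=u-u_0$ and $g=q-w-\psi_0(u_0)$, and gives
\[
\av{(u-u_0)(\psi_0(u)-\psi_0(u_0))}\le C(e^{-2/\delta}+1/x)\,x^\gamma .
\]
The integrand is at least $c|u-u_0|^2(|u|+|u_0|)^{\gamma'-2}$. Using H\"older's inequality when $\gamma'<2$, we obtain
\begin{equation}\label{cos}
\av{|u-u_0|^{\gamma'}}^{1/\gamma'}\le C\varepsilon_1x^{\gamma-1},\qquad\varepsilon_1:=(e^{-2/\delta}+1/x)^{1/\max(2,\gamma')}.
\end{equation}
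For a function $f$ of period $2\pi/n$, $\av f=\int f\,dP+O(\delta\|f\|_\infty)$. Hence (\ref{cos}) implies
\begin{equation}\label{amp}
B=\big(I_\gamma^{-1/\gamma'}+O(\varepsilon_1+\delta)\big)x^{\gamma-1}.
\end{equation}
Likewise, subtracting $(a+b)/2$ from $w$ gives $n^{-1}|\av{u_0'w}|\le((b-a)/\pi+C\delta)B$. Applying (\ref{Bern}) to $u-u_0$, we conclude that
\begin{equation}\label{flux}
n^{-1}|\av{u'w}|\le\big(\gamma c_*+C\varepsilon_1+C\delta\big)x^{\gamma-1},\qquad c_*:=\frac{b-a}{\pi\gamma I_\gamma^{1/\gamma'}}.
\end{equation}

\emph{Step 3: the constant.} Fix $\varepsilon>0$. In the disc $|\zeta|<1-(\log n)^2/n$ we have $\delta(1+x)=O(1/\log n)$. By (\ref{Z1}) and (\ref{flux}), there is $L$ such that, for large $n$, each point of this disc satisfies $|W|\le L$ or $|\Im W|\le c_*+\varepsilon$. Hence
\[
\exp\Big(\frac{\pi W}{2(c_*+\varepsilon)}\Big)+C_\varepsilon
\]
has positive real part in this disc, and it is bounded at $0$. So it is $O(n)$ on $|\zeta|=1-2(\log n)^2/n$, and on this circle $|W|\le\frac2\pi(c_*+\varepsilon)\log n+O(1)$.

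Now fix a small $\delta$ and let $|\zeta|=1-1/(\delta n)$. By (\ref{Z1}), $x\le|W|+C$. So (\ref{gron}) gives
\[
x\le e^{C\delta}\,\tfrac2\pi(c_*+\varepsilon)\log n+O(\log\log n).
\]
If $x\le\sqrt{\log n}$, then $|q(\arg\zeta)|=O(\sqrt{\log n})$ by (\ref{K2}). Otherwise (\ref{K2}), (\ref{cos}) and (\ref{amp}) give
\[
|q(\arg\zeta)|^{\gamma-1}=|u(\arg\zeta)|\le\big(I_\gamma^{-1/\gamma'}+C\delta+C\varepsilon_1/\delta\big)x^{\gamma-1}.
\]
Let $n\to\infty$, then $\delta\to0$ and $\varepsilon\to0$. In this order $\varepsilon_1/\delta\to0$, so
\[
\limsup_{n\to\infty}\ \sup_{w\in\mathcal W}\frac{\|q_n(w)\|_\infty}{\log n}\le\frac2\pi\,c_*\,I_\gamma^{-1/\gamma}=\frac{2(b-a)}{\pi^2\gamma I_\gamma}.\qquad\blacksquare
\]

\end{document}
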